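# A Capacity Formula for Combining Exponentially Many Correlated $p$-Values of Sample Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed combination tests are calibrated by replacing the null tail of a sum with the sum of its marginal tails. Yang and Xue (2026) justify this step for sample means in the Cramér range, under an assumption on pairwise joint tails. We determine how far the approximation extends when marginal error is removed and only correlations are controlled. We consider exact one-sided $p$-values for the coordinate means of $n$ i.i.d. vectors, whose coordinates share a law with finite moment generating function and have absolute correlations at most $\rho<1$. The dimension grows, and the level decays, exponentially in $n$, within the range of tail probabilities that the margin can produce. The limit on the dimension is a capacity, defined by a relative-entropy problem for one observation. Below it, the approximation holds uniformly over all joint laws for the Cauchy, half-Cauchy and reciprocal transformations, and for power transformations with exponent above one. Above it, a fixed latent class model makes the approximation fail. The failure is by an exponential factor for the power transformations, and occurs along suitable thresholds for the other three (for the Cauchy transformation, when $\rho>0$ or the margin is symmetric). We evaluate the capacity for Bernoulli margins and for uncorrelated symmetric margins. For uncorrelated normal margins it equals the capacity of the binary-input Gaussian channel.

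**Keywords:** Combination test; Large deviation; Latent class model; Relative entropy.

## 1 Introduction

A global null hypothesis is often tested by merging many $p$-values computed from the same data. The Cauchy combination test (Liu and Xie, 2020), the harmonic mean $p$-value (Wilson, 2019), generalized means (Vovk and Wang, 2020) and the half-Cauchy test (Liu, Meng and Pillai, 2025) do this without estimating the joint distribution. Each uses a statistic
$$T_n=\sum_{i=1}^d w_i\,h(P_i),$$
where $h$ is decreasing and unbounded near zero. Their asymptotic calibration rests on the approximation
$$\Pr(T_n>t_n)\approx Q_n:=\sum_{i=1}^d h^{-1}(t_n/w_i). \tag{1}$$

For fixed $d$, (1) is known under pairwise normality and under forms of asymptotic tail independence (Liu and Xie, 2020; Fang et al., 2023; Gui, Jiang and Wang, 2025). For diverging $d$, Liu and Xie (2020) and Long et al. (2023) gave sufficient conditions that require $d=o(t_n^{1/2})$. Ota (2026) showed that a common Gaussian factor can invalidate the Cauchy calibration at a fixed level as $d$ grows.

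Yang and Xue (2026) separated the problem into accuracy of the marginal tails, their Condition (A1), and smallness of pairwise joint tails, their Condition (A2). Their Theorem 3 applies this scheme to sums of $n$ i.i.d. vectors. For sample means and the transformations above, it requires $\log(dt_n)=o(n^{1/3})$ and keeps (A2) as an assumption. The range $o(n^{1/3})$ comes from the normal approximation of the margins, and their Corollary 1 removes it when the $p$-values are exact.

This leaves open what limits (1) once the margins are calibrated perfectly. Gaussian approximation does not answer the question. Even for bounded data with a correlation gap, its sharp range over rectangles is $\log d=o(n^{1/3})$, or $o(n^{1/2})$ when third moments cancel (Chernozhukov et al., 2026). We answer it when $\log d$ and $\log(1/Q_n)$ are proportional to $n$. The margin is fixed and has a finite moment generating function, the tests are one-sided, and the only dependence assumption is a bound $\rho<1$ on the absolute correlations.

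Our first contribution (Theorem 1) proves (1), with exponentially small relative error, whenever $n^{-1}\log d$ converges to a value below a capacity $\mathcal C_\rho$. The result is uniform over all joint laws with the given margin and correlation bound. It needs neither exchangeability nor a joint-tail condition.

Our second contribution (Theorem 2) shows that the capacity cannot be increased. Above it, (1) fails in a model with finitely many latent classes that does not depend on $n$ or $d$. For transformations of tail index one, the failure is established along suitable thresholds. For the Cauchy transformation we also need $\rho>0$, or a symmetric margin (Corollary 2).

Our third contribution evaluates the capacity in two cases. For Bernoulli data, which Yang and Xue use in their experiments, the least favorable dependence is zero inflation. We also obtain two Bernoulli models with identical bivariate laws such that (1) holds in one and fails in the other. For uncorrelated normal margins the capacity is below $\log 2$. Thus $2^n$ exactly normal, uncorrelated statistics can defeat (1) at every exponential rate of the level.

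Section 2 fixes the notation, and Section 3 states the two theorems. Section 4 gives the explicit capacities, Section 5 evaluates one of them numerically, and Section 6 concludes. All proofs are in the supplement that follows.

## 2 Preliminaries

Let $(\xi_{1j},\ldots,\xi_{dj})$, $j=1,\ldots,n$, be i.i.d. vectors whose coordinates all have law $F$, and let $S_i=\sum_{j=1}^n\xi_{ij}$. With $F_n$ the law of $S_i$, the exact one-sided $p$-values are
$$P_i=F_n\{(S_i,\infty)\}+U_i\,F_n(\{S_i\}),$$
where the $U_i$ are independent uniform variables, independent of the data. Each $P_i$ is uniform, so Condition (A1) of Yang and Xue holds without error. The $U_i$ play no role when $F$ is continuous.

The transformations are
$$h_C(p)=\cot(\pi p),\qquad h_{HC}(p)=\cot(\pi p/2),\qquad h_H(p)=p^{-1},\qquad h_r(p)=p^{-r}.$$
We set $r=1$ for the first three.

For $\xi\sim F$ and $\psi(u)=u\log u$, define
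$$\Lambda(\theta)=\log Ee^{\theta\xi},\qquad L_\theta(x)=e^{\theta x-\Lambda(\theta)},\qquad D(\theta)=E\psi\{L_\theta(\xi)\}=\theta\Lambda'(\theta)-\Lambda(\theta).$$
The function $D$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Its limits $D(\pm\infty)$ are infinite unless $F$ has an atom at the corresponding end of its support.

Let $W$ be a random element of a Polish space, jointly distributed with $\xi\sim F$. Put
$$\rho_W=E\{E(\xi\mid W)^2\},\qquad J_W(\theta)=E\psi\big[E\{L_\theta(\xi)\mid W\}\big].$$
Tilting $\xi$ by $L_\theta$ changes the law of $W$, and $J_W(\theta)$ is the relative entropy of the new law with respect to the old one.

The *latent class model* of $W$ generates each observation by drawing $W$ and then drawing the $d$ coordinates independently from the law of $\xi$ given $W$. Its margins are $F$, and all its correlations equal $\rho_W$.

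## 3 Main Results

Section 3.1 defines the capacity and establishes (1) below it. Section 3.2 gives the converse.

### 3.1 Validity below the Capacity

We impose three conditions.

- **(B0)** The transformation is $h_C$, $h_{HC}$, $h_H$, or $h_r$ with a fixed $r>1$. The weights sum to one and satisfy $c_1/d\le w_i\le c_2/d$ for fixed $c_1,c_2>0$.

- **(B1)** The law $F$ is fixed, has mean zero and variance one, and has $\Lambda(\theta)<\infty$ for all real $\theta$. For a fixed $\rho\in[0,1)$, the law of an observation belongs to the class $\mathcal M_d$ of laws on $\mathbb R^d$ with margins $F$ and all pairwise correlations in $[-\rho,\rho]$.

- **(B2)** For constants $R,A>0$,
$$n^{-1}\log d\to R,\qquad n^{-1}\log(1/Q_n)\to A,\qquad R+A<D(\infty).$$
If $h=h_C$, then also $R+A<D(-\infty)$.

A single $p$-value causes rejection when it is of order $Q_n/d=e^{-n(R+A)+o(n)}$. The upper bounds in (B2) say that the data can produce tail probabilities this small. Let $\theta_*>0$ solve $D(\theta_*)=R+A$. For $\theta\ge0$, define
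$$\mathcal J_\rho(\theta)=\sup\{J_W(\theta):\rho_W\le\rho\},\qquad \mathcal C_\rho(\theta)=D(\theta)-\mathcal J_\rho(\theta). \tag{2}$$
We call $\mathcal C_\rho$ the *capacity*. It involves neither $n$ nor $d$. The inequality $R<\mathcal C_\rho(\theta_*)$ is equivalent to $\mathcal J_\rho(\theta_*)<A$.

**Lemma 1.** *Let $F$ satisfy (B1), and let $\theta>0$ and $0\le\rho<1$.*

*(a) The supremum in (2) is unchanged if $W$ is required to take finitely many values.*

*(b) $\mathcal J_\rho(\theta)$ is right-continuous in $\rho$, and $0<\mathcal C_\rho(\theta)\le D(\theta)$.*

*(c) $\mathcal J_\rho(\theta)$ is nondecreasing in $\theta$.*

**Theorem 1 (Tail approximation below the capacity).** *Assume (B0)–(B2). If $R<\mathcal C_\rho(\theta_*)$, then there is $c>0$ such that, for all large $n$,*
$$\sup_{\mathcal M_d}\left|\frac{\Pr(T_n>t_n)}{Q_n}-1\right|\le e^{-cn}.$$

The closest results are those of Long et al. (2023) and Yang and Xue (2026), which bound the error in (1) by summing joint tail probabilities over pairs. Our proof instead reveals the observations one at a time and follows an average of $d$ likelihood ratios. While no coordinate dominates this average, the correlation bound limits its growth to the rate $\mathcal J_\rho$. A separate estimate uses $\rho<1$ to show that an extreme coordinate outgrows all the others together.

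Several ingredients have precedents. The moment recursion is in the spirit of Kahane and Peyrière (1976), and the fractional powers follow Gallager (1965). Naghshvar, Javidi and Wigger (2015) use the divergence between one hypothesis and a mixture of the others. Problem (2) is related to the conditional entropy bound of Witsenhausen and Wyner (1975), with a variance constraint in place of an entropy constraint.

### 3.2 Failure above the Capacity

**Theorem 2 (Converse).** *Let $h$, $F$, $\rho$, $d$ and $t_n$ be as in (B0)–(B2), and suppose that $R>\mathcal C_\rho(\theta_*)$. In each case below there is a finite-valued $W$ with $\rho_W\le\rho$, not depending on $n$ or $d$, whose latent class model has the stated property.*

*(a) If $h=h_r$ with $r>1$, then $\Pr(T_n>t_n)/Q_n\le e^{-cn}$ for some $c>0$ and all large $n$.*

*(b) Let $w_i=1/d$. Suppose that $h=h_H$, or $h=h_{HC}$, or $h=h_C$ and $\rho>0$. Then the thresholds $t_n$ can be chosen, with the same exponent $A$ in (B2), so that*
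$$\liminf_{n\to\infty}\left|\frac{\Pr(T_n>t_n)}{Q_n}-1\right|>0.$$

The threshold has a simple interpretation. An extreme coordinate costs $nD(\theta_*)$ in log-probability. Of this, $nJ_W(\theta_*)$ pays for unusual latent classes, which all coordinates share. Given those classes, each further extreme coordinate costs only $n\{D(\theta_*)-J_W(\theta_*)\}$. Extremes therefore occur in clusters once $R$ exceeds this difference. Theorem 1 says that no other form of dependence breaks (1) earlier than the worst latent class model does.

A latent factor is also the source of failure in Ota (2026), there for Gaussian data at a fixed level. Our proof of (b) uses size biasing, as in Lyons, Pemantle and Peres (1995).

## 4 Explicit Capacities

### 4.1 Bernoulli Margins

Write $\operatorname{kl}(x\|p)=x\log(x/p)+(1-x)\log\{(1-x)/(1-p)\}$. For $p,\rho\in(0,1)$, put
$$p_1=p+\rho(1-p),\qquad b=\rho/p_1\in(0,1).$$
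In the *zero-inflated model*, an observation is the zero vector with probability $b(1-p)$. Otherwise its coordinates are independent Bernoulli$(p_1)$ variables. The margins are Bernoulli$(p)$, and all correlations equal $\rho$.

**Corollary 1 (Bernoulli margins).** *Assume (B0)–(B2), with $F$ the standardized Bernoulli$(p)$ law and $0<\rho<1$. Let $x\in(p,1)$ solve $\operatorname{kl}(x\|p)=R+A$. Then*
$$\mathcal C_\rho(\theta_*)=\operatorname{kl}(x\|p)-\operatorname{kl}\{b(1-x)\,\|\,b(1-p)\}.$$
*If $R>\mathcal C_\rho(\theta_*)$, the zero-inflated model satisfies the conclusion of Theorem 2(a). In that case, for $h_H$, $h_{HC}$ and $h_C$ with equal weights, there are also thresholds with exponent $A$ along which this model has*
$$\liminf_{n\to\infty}\frac{\Pr(T_n>t_n)}{Q_n}>1+\frac{p(1-\rho)}{\rho}.$$

The worst-case size therefore jumps at the boundary. For $p=\rho=1/2$, the values in Table 3 of Yang and Xue, it passes from the nominal level to more than $3/2$ times that level.

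**Example 1 (Identical pairs, different conclusions).** Let $p=1/2$, and obtain the *one-inflated model* by exchanging zeros and ones in the zero-inflated model. A pair of Bernoulli variables is determined in law by its means and correlation. Hence every pair $(P_i,P_k)$ has the same law in both models, for every $n$. Suppose that
$$\operatorname{kl}(bx\,\|\,b/2)<A<\operatorname{kl}\{b(1-x)\,\|\,b/2\},$$
which is a nonempty interval for each $x\in(1/2,1)$. Then the ratio $\Pr(T_n>t_n)/Q_n$ tends to one in the one-inflated model, while the zero-inflated model fails as in Corollary 1. No condition on bivariate laws, and in particular no weakening of (A2) in those terms, can be both necessary and sufficient for (1).

Blanchard, Cohen and Kontorovich (2024) found a related phenomenon for a different question: covariances do not determine whether Bernoulli sample means converge uniformly.

### 4.2 Uncorrelated Symmetric Margins

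For a symmetric margin and $\rho=0$, the least favorable model gives all coordinates a common magnitude and independent signs.

**Corollary 2 (Symmetric margins).** *Assume (B0)–(B2), with $F$ symmetric and $\rho=0$. Then $W=|\xi|$ attains the supremum in (2), and*
$$\mathcal C_0(\theta)=\log2-E\big\{L_\theta(\xi)\log(1+e^{-2\theta\xi})\big\}.$$
*If $R>\mathcal C_0(\theta_*)$, the conclusion of Theorem 2(a) also holds for $h_C$.*

**Example 2 (Exactly normal, uncorrelated statistics).** Let $F=\mathcal N(0,1)$. Then $P_i=1-\Phi(S_i/\sqrt n)$, which is the $p$-value in Theorem 3 of Yang and Xue. Here $\theta_*^2=2(R+A)$ and
$$\mathcal C_0(\theta)=\theta^2-E\log\cosh(\theta^2+\theta\xi)<\log2 .$$
This is the capacity of the Gaussian channel with inputs $\pm1$ and signal-to-noise ratio $\theta^2$ (see Guo, Shamai and Verdú, 2005). With $d=2^n$, the converse applies for every $A>0$. Given any $\eta>0$, a large $A$ ensures $d\le t_n^\eta$. Thus the joint-tail assumption (A3)(c) in Corollary 2 of Yang and Xue cannot be replaced by zero correlation, for any positive dimension exponent.

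## 5 Numerical Illustration

Table 1 evaluates the formulas of Section 4.1 at $p=\rho=1/2$; it involves no simulation. For the transformations with $r=1$ we have $d=t_n^{R/A+o(1)}$, so $R/A$ plays the role of the exponent $\eta$ of Yang and Xue.

**Table 1.** Capacity and dimension exponents for Bernoulli$(1/2)$ data with $\rho=1/2$.

| $x$ | $R+A$ | $\mathcal C_\rho(\theta_*)$ | Critical $R/A$ over $\mathcal M_d$ | One-inflated model: (1) holds for $R/A$ below |
|---|---|---|---|---|
| 0.6 | 0.0201 | 0.0097 | 0.94 | 1.07 |
| 0.7 | 0.0823 | 0.0386 | 0.88 | 1.16 |
| 0.8 | 0.1927 | 0.0875 | 0.83 | 1.28 |
| 0.9 | 0.3681 | 0.1613 | 0.78 | 1.48 |

For comparison, their rate condition for a Gaussian reference with correlation bound $1/2$ requires $\eta<0.12$. Their Condition (A2) requires $d^2=o(t_n)$ even for independent coordinates.

## 6 Conclusion

For exact one-sided $p$-values of sample means, in the exponential regime (B2), a correlation bound supports the approximation (1) up to the capacity (2). The margin enters this limit even though the $p$-values are exactly uniform, because it determines which forms of dependence the correlation bound allows. We have not treated the boundary case $R=\mathcal C_\rho(\theta_*)$, sums with unequal coefficients, or the Cauchy converse for asymmetric margins with $\rho=0$.

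## Supplement: Proofs

We use three standard facts.

- *Cramér's theorem* (Dembo and Zeitouni, 1998, Theorem 2.2.3) gives $\Pr\{S_1>n\Lambda'(\tau)\}=e^{-nD(\tau)+o(n)}$ for $\tau>0$.
- *Pinsker's inequality* states that $(E|X-Y|)^2\le2E\{X\log(X/Y)\}$ for positive variables of mean one.
- *Harris's inequality* (Harris, 1960) states that a nondecreasing and a nonincreasing bounded function of independent real variables have nonpositive covariance.

Put $v_*=R+A$. Let $\Theta=[0,\theta_*]$, except that $\Theta=\{\tau\in\mathbb R:D(\tau)\le v_*\}$ when $h=h_C$. By (B2), $\Theta$ is compact. Define
$$Z_{i,m}(\theta)=\prod_{j\le m}L_\theta(\xi_{ij}),\qquad M_m(\theta)=\frac1d\sum_{i}Z_{i,m}(\theta),\qquad M^{(i)}_m(\theta)=\frac1d\sum_{k\ne i}Z_{k,m}(\theta).$$
We omit $m$ when $m=n$. A quantity is *negligible* if it is at most $Q_ne^{-cn}$ for some $c>0$ and all large $n$.

For each transformation, $h(p)\le p^{-r}$ and
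$$h^{-1}(u)=c_hu^{-1/r}\{1+O(u^{-2})\}\quad(u\to\infty),\qquad\text{so}\qquad dt_n=e^{rnv_*+o(n)}. \tag{3}$$
Here $c_h=1/\pi$ for $h_C$, $c_h=2/\pi$ for $h_{HC}$, and $c_h=1$ otherwise.

### S1 Proof of Lemma 1

**(a)** Replace $W$ by the cell of a finite partition that contains $E\{L_\theta(\xi)\mid W\}$. By Jensen's inequality, $\rho_W$ does not increase. Along refining partitions that generate the Borel sets, the objective converges to $J_W(\theta)$ by $L^2$ martingale convergence.

**(b)** Let $\mu$ be the conditional law of $\xi$ given $W$, and write $\mu(f)=\int f\,d\mu$. Then $\mu$ is a random probability measure with mean $F$, and every such measure arises in this way. Moreover, $\rho_W=E\mu(x)^2$ and $J_W(\theta)=E\psi\{\mu(L_\theta)\}$.

Any sequence $\mu_m$ of random measures with mean $F$ is tight. A subsequence therefore converges in distribution to some $\mu$ with mean $F$. For $f(x)=x$ or $f=L_\theta$, truncating $f$ changes $\mu_m(f)$ by an amount that is small in $L^1$, uniformly in $m$. Also $E\mu_m(f)^4\le F(f^4)$. Hence the constraint and the objective both converge along the subsequence.

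This proves right-continuity in $\rho$ and shows that the supremum is attained. Jensen's inequality gives $0\le J_W\le D$. Equality on the right forces $\mu$ to be a point mass almost surely, and then $\rho_W=1$.

**(c)** A finite-valued $W$ corresponds to a decomposition $F=\sum_\omega q_\omega\mu_\omega$ with all $q_\omega>0$. Put $\ell_\omega(\tau)=\mu_\omega(L_\tau)$. Among decompositions with the same $q_\omega$ and the same class means, choose one that maximizes $\sum_\omega q_\omega\psi\{\ell_\omega(\theta)\}$. A maximizer exists because the densities $q_\omega\,d\mu_\omega/dF\in[0,1]$ range over a set that is weakly compact in $L^2(F)$. It has the same $\rho_W$, and it has the following nesting property.

> **(N)** If $\ell_\omega(\theta)>\ell_{\omega'}(\theta)$, and $u\le v$ are the endpoints of the support of $\mu_{\omega'}$, then $\mu_\omega\{(u,v)\}=0$.

We prove (N) by an exchange of the kind used in martingale transport (Beiglböck and Juillet, 2016). Suppose that $\mu_\omega$ charges a compact interval $[x_1,x_2]\subset(u,v)$ with $x_1<x_2$. Let $\sigma$ be $\mu_\omega$ conditioned on this interval. Let $\sigma'$ be the mixture of $\mu_{\omega'}(\cdot\mid x<x_1)$ and $\mu_{\omega'}(\cdot\mid x>x_2)$ that has the same mean as $\sigma$. Comparing $L_\theta$ with its chord over $[x_1,x_2]$ gives $\sigma'(L_\theta)>\sigma(L_\theta)$.

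Add a small multiple of $\sigma'-\sigma$ to $q_\omega\mu_\omega$, and subtract it from $q_{\omega'}\mu_{\omega'}$. This preserves positivity, masses and means. It strictly increases the objective, because $\psi'$ is strictly increasing. The contradiction proves (N).

For such a pair put $k(\tau)=\ell_\omega(\tau)/\ell_{\omega'}(\tau)$. We claim that $k'(\tau)\ge0$ whenever $\tau>0$ and $k(\tau)>1$. Let $\lambda$ be the $\tau$-tilt of $\mu_\omega$ minus the $\tau$-tilt of $\mu_{\omega'}$, both normalized. Then
$$\lambda(1)=0,\qquad \lambda(x)=(\log k)'(\tau),\qquad \lambda(e^{-\tau x})=\frac1{\mu_\omega(e^{\tau x})}-\frac1{\mu_{\omega'}(e^{\tau x})}<0.$$
If $v=\infty$, then (N) places $\mu_\omega$ to the left of $\mu_{\omega'}$, which contradicts $k(\tau)>1$. If $u=-\infty$, it places $\mu_\omega$ to the right, and $\lambda(x)\ge0$. Otherwise let $a_0-a_1x$, with $a_1>0$, be the chord of $e^{-\tau x}$ over $[u,v]$, or the tangent if $u=v$. By (N), $\lambda(e^{-\tau x}-a_0+a_1x)\ge0$, so $\lambda(x)>0$. This proves the claim.

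Consequently $k(\tau)\ge k(\theta)$ for $\tau\ge\theta$. The ratios $y_\omega=\ell_\omega(\tau)/\ell_\omega(\theta)$ are thus ordered in the same way as the $\ell_\omega(\theta)$. Under the probabilities $q_\omega\ell_\omega(\theta)$, they have mean one and nonnegative covariance with $\log\ell_\omega(\theta)$. With Jensen's inequality, this gives
$$J_W(\tau)=\sum_\omega q_\omega\ell_\omega(\theta)\,y_\omega\{\log y_\omega+\log\ell_\omega(\theta)\}\ge J_W(\theta)$$
for the maximizing decomposition. Together with (a), this proves (c). ∎

### S2 Comparing $p$-Values with Likelihood Ratios

**Lemma 2.**

*(a) For $\theta\ge0$, $Z_i(\theta)\le1/P_i$.*

*(b) Given $\theta,\zeta>0$, for every sufficiently small $\varepsilon\in(0,\zeta]$ and all large $n$,*
$$P_i\le e^{-n\{D(\theta)-\varepsilon\}}\quad\text{implies}\quad Z_i(\theta)\ge e^{n\{D(\theta)-\zeta\}}.$$

*(c) Given $0<v<D(\infty)$ and $\zeta>0$, there is a finite set $\Gamma\subset\{\tau\ge0:D(\tau)\le v\}$ such that, for all large $n$,*
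$$\min(1/P_i,e^{nv})\le e^{\zeta n}\sum_{\tau\in\Gamma}Z_i(\tau).$$

*The same statements hold for $1-P_i$, with negative tilts and with $D(-\infty)$ in place of $D(\infty)$.*

*Proof.* Part (a) is Chernoff's bound.

For (b), choose $\tau\in(0,\theta)$ with $\theta\Lambda'(\tau)-\Lambda(\theta)\ge D(\theta)-\zeta$, and let $\varepsilon<D(\theta)-D(\tau)$. By Cramér's theorem, the bound on $P_i$ forces $S_i>n\Lambda'(\tau)$ for large $n$. This gives the bound on $Z_i(\theta)$.

For (c), let $\Gamma$ consist of the $\tau\ge0$ for which $D(\tau)$ is a multiple of $\zeta/2$ in $[0,v]$. If the left side equals $e^{nu}$, choose $\tau\in\Gamma$ with $u-\zeta/2<D(\tau)\le u$. Then (b), applied with $\zeta/2$, gives $Z_i(\tau)\ge e^{n(u-\zeta)}$. For $\tau=0$ this holds because $Z_i(0)=1$.

Finally, $1-P_i$ is the exact $p$-value of $-S_i$. ∎

### S3 Moment Bounds

Let $(\xi_1,\ldots,\xi_d)$ have a law in $\mathcal M_d$. For a probability vector $\pi$, put $Y_\tau=\sum_k\pi_kL_\tau(\xi_k)$. All constants in this section are independent of $d$, of $\pi$ and of the law.

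**Lemma 3.**

*(a) Given $\theta\ge0$ and $\beta>0$, there is $\delta\in(0,1)$ such that $\max_k\pi_k\le\delta$ implies $E\psi(Y_\theta)\le\mathcal J_\rho(\theta)+\beta$.*

*(b) There is $g>0$ such that $E\{L_{\theta_*}(\xi_i)\log Y_\tau\}\le v_*-2g$ whenever $\tau\in\Theta$ and $\pi_i=0$.*

*Proof.* Let $I$ be an index with law $\pi$, independent of the vector.

(a) Take $\xi=\xi_I$ and $W=(\xi_1,\ldots,\xi_d)$. Then $J_W(\theta)=E\psi(Y_\theta)$, and
$$\rho_W=E\Big(\sum_k\pi_k\xi_k\Big)^2\le\rho+\delta.$$
Now apply Lemma 1(b). The case $\theta=0$ is trivial.

(b) Put $X=L_{\theta_*}(\xi_i)$ and $X'=L_\tau(\xi_I)$. If the claim fails, the nonnegative quantity $E\{X\log(X/Y_\tau)\}$ tends to zero along some sequence of choices. By Pinsker's inequality, $E|X-Y_\tau|\to0$. Second moments are bounded, so $E\psi(Y_\tau)\to v_*$.

Since $Y_\tau$ is the conditional mean of $X'$ given the vector,
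$$E\{X'\log(X'/Y_\tau)\}=D(\tau)-E\psi(Y_\tau)\le v_*-E\psi(Y_\tau)\to0.$$
A second use of Pinsker's inequality gives $E|X'-X|\to0$. As $X$ has a fixed law on $(0,\infty)$, it follows that $\log X'-\log X\to0$ in probability. This difference has bounded fourth moments, so its variance tends to zero. However,
$$\operatorname{Var}(\tau\xi_I-\theta_*\xi_i)\ge\tau^2+\theta_*^2-2\rho|\tau|\theta_*\ge(1-\rho^2)\theta_*^2>0,$$
a contradiction. ∎

We next convert these bounds into moment bounds. By Jensen's inequality, $Y_\tau$ has moments of every positive and negative order, bounded uniformly over $\tau\in\Theta$. For $0<s\le1$ and $y>0$,
$$y^s\le1+s\log y+s^2\max(1,y)\log^2y.$$
Hence there is $B<\infty$ such that
$$E(XY^s)\le\exp\big[s\{E(X\log Y)+sB\}\big] \tag{4}$$
whenever $X$ and $Y$ are both of the form $Y_\tau$ with $\tau\in\Theta$. Their tilts and probability vectors may differ.

**Lemma 4.**

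*(a) Let $\beta>0$ and $0<s\le\min\{1,\beta/(2B)\}$. For each $\theta\in[0,\theta_*]$ there is $K\ge1$ such that, for all $m$,*
$$EM_m(\theta)^{1+s}\le e^{sm\{\mathcal J_\rho(\theta)+\beta\}}+Km\,d^{-s}e^{sm\{D(\theta)+\beta\}}. \tag{5}$$

*(b) If $\mathcal J_\rho(\theta_*)<A$, there are $s\in(0,1)$ and $c>0$ such that, for all large $n$ and all $\tau\in\Theta$,*
$$\frac1d\sum_iE\big\{Z_i(\theta_*)M^{(i)}(\tau)^s\big\}\le e^{sn(A-c)}. \tag{6}$$

*Proof.* (a) Given the first $m$ observations, $M_{m+1}=M_mY_\theta$ with $\pi_i=Z_{i,m}/(dM_m)$. Take $\delta$ from Lemma 3(a), applied with $\beta/2$.

If $\max_i\pi_i\le\delta$, then (4) gives $EY_\theta^{1+s}\le e^{s(\mathcal J_\rho+\beta)}$. Otherwise
$$M_m^{1+s}\le\delta^{-2}\sum_i(Z_{i,m}/d)^{1+s},$$
and we use $EY_\theta^{1+s}\le EL_\theta(\xi)^{1+s}\le e^{s(D+\beta)}$. Combining the two cases,
$$EM_{m+1}^{1+s}\le e^{s(\mathcal J_\rho+\beta)}EM_m^{1+s}+\delta^{-2}d^{-s}e^{s(m+1)(D+\beta)}.$$
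Since $M_0=1$ and $\mathcal J_\rho\le D$, induction gives (5) with $K=\delta^{-2}$.

(b) Choose $\gamma\in(0,1)$, and then $\beta>0$, so that
$$\mathcal J_\rho(\theta_*)+\beta+\gamma v_*<A,\qquad\beta<\gamma g.$$
Take $s$ so small that $sB\le g$ and (a) applies with exponent $s/(1-s)$. Let $G_m$ be the left side of (6), computed from the first $m$ observations.

Condition on those observations, and take $\pi_k$ proportional to $Z_{k,m}(\tau)$ for $k\ne i$. Lemma 3(b) and (4) then give
$$G_{m+1}\le e^{s(v_*-g)}G_m.$$
Since $EM_m(\tau)=1$, Hölder's inequality gives
$$G_m\le E\{M_m(\theta_*)M_m(\tau)^s\}\le\big\{EM_m(\theta_*)^{1/(1-s)}\big\}^{1-s}.$$
By (a) and the subadditivity of $u\mapsto u^{1-s}$, this is at most the right side of (5) at $\theta_*$.

Use the second bound at $m=\lfloor(1-\gamma)n\rfloor$, and the first for the remaining steps. We obtain, uniformly in $\tau$,
$$\limsup_n\frac{\log G_n}{sn}\le\max\{\mathcal J_\rho(\theta_*)+\beta+\gamma v_*,\ A+\beta-\gamma g\}<A.\qquad∎$$

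### S4 Proof of Theorem 1

Put $\tilde P_k=\min(P_k,1-P_k)$ if $h=h_C$, and $\tilde P_k=P_k$ otherwise. Then $|h(P_k)|\le\tilde P_k^{-r}$. For a small $\varepsilon>0$, define
$$B_i=\{P_i\le e^{-n(v_*-\varepsilon)}\},\qquad H_i=\Big\{\sum_{k\ne i}\tilde P_k^{-1}\ge e^{n(v_*-\varepsilon)}\Big\}.$$
All bounds below are uniform over $\mathcal M_d$.

**Step 1: $\sum_i\Pr(B_i\cap H_i)$ is negligible.** Take $s$ and $c$ from Lemma 4(b), put $\zeta=sc/8$, and take $\varepsilon\le\zeta$ from Lemma 2(b) at $\theta_*$. On $B_i$ we have $Z_i(\theta_*)\ge e^{n(v_*-\zeta)}$.

The inequality defining $H_i$ remains true when each term is truncated at $e^{nv_*}$. By Lemma 2(c), $H_i$ therefore implies $M^{(i)}(\tau)\ge e^{n(A-3\zeta)}$ for some $\tau$ in a fixed finite set $\Gamma\subset\Theta$. Markov's inequality and (6) give
$$\sum_i\Pr(B_i\cap H_i)\le|\Gamma|\,d\,e^{-n(v_*-\zeta)}e^{-sn(A-3\zeta)}e^{sn(A-c)}\le Q_ne^{-nsc/2+o(n)}.$$

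**Step 2: $\Pr(T_n>t_n,\text{ no }B_i\text{ occurs})$ is negligible.** By (3), this event implies
$$\sum_iP_i^{-r}1_{B_i^c}\ge e^{rnv_*+o(n)}. \tag{7}$$

If $r>1$, the left side has mean at most $de^{n(r-1)(v_*-\varepsilon)}/(r-1)$. Markov's inequality gives the bound $Q_ne^{-n(r-1)\varepsilon+o(n)}$. This case holds for every small $\varepsilon>0$ and uses no assumption on the dependence.

If $r=1$, put $\beta=\frac13\min\{\varepsilon,A-\mathcal J_\rho(\theta_*)\}$, and fix $s'=\min\{1,\beta/(2B)\}$ and $\zeta'=s'\beta/8$. By Lemma 2(c), (7) implies $M(\tau)\ge e^{n(A-2\zeta')}$ for one of finitely many $\tau\ge0$ with $D(\tau)\le v_*-\varepsilon$.

For each such $\tau$, Lemma 1(c) and (5) give $EM(\tau)^{1+s'}\le e^{s'n(A-\beta)}$ for large $n$. Hence
$$\Pr\{M(\tau)\ge e^{n(A-2\zeta')}\}\le e^{-nA-ns'\beta/2},$$
which is negligible.

**Step 3: conclusion.** Put $\delta_n=e^{-n\varepsilon/2}$. The events $B_i\setminus H_i$ are disjoint. On $B_i\setminus H_i$, since $r\ge1$, (3) gives for large $n$
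$$|T_n-w_ih(P_i)|\le\frac{c_2}d\Big(\sum_{k\ne i}\tilde P_k^{-1}\Big)^r\le\delta_nt_n .$$
Also, $w_ih(P_i)>t_n$ implies $B_i$ for large $n$. By Steps 1 and 2, up to negligible terms,
$$\sum_ih^{-1}\{(1+\delta_n)t_n/w_i\}\le\Pr(T_n>t_n)\le\sum_ih^{-1}\{(1-\delta_n)t_n/w_i\}.$$
By (3), both sums differ from $Q_n$ by a negligible amount. ∎

### S5 Proof of Theorem 2

By Lemma 1(a), there is a finite-valued $W$ with $\rho_W\le\rho$ and $J_W(\theta_*)>A$. In a latent class model, let $W_1,\ldots,W_n$ be the classes of the observations. With $\ell_\omega$ as in S1, put
$$N(\theta)=\prod_{j=1}^n\ell_{W_j}(\theta)=E\{Z_i(\theta)\mid W_1,\ldots,W_n\}.$$

**Part (a).** Choose $\beta>0$ with $A+\beta<J_W(\theta_*)$. The derivative of $s\mapsto E\ell_W(\theta_*)^{1-s}$ at zero is $-J_W(\theta_*)$. Hence $E\ell_W(\theta_*)^{1-s}\le e^{-s(A+\beta)}$ for some $s\in(0,1)$.

Put $\zeta=s\beta/2$, take $\varepsilon$ from Lemma 2(b), and define $B_i$ as in S4. Given the classes, the union bound and Markov's inequality bound the probability of $\bigcup_iB_i$ by $dN(\theta_*)e^{-n(v_*-\zeta)}$. Since $\min(1,u)\le u^{1-s}$,
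$$\Pr\Big(\bigcup_iB_i\Big)\le\{de^{-n(v_*-\zeta)}\}^{1-s}e^{-sn(A+\beta)}\le Q_ne^{-ns\beta/2+o(n)}. \tag{8}$$
The case $r>1$ of Step 2 in S4 completes the proof of (a).

**Part (b).** We compute local averages of the ratio. Put $\tilde T=T_n/c_h$ and
$$K_n(a)=e^{na}\Pr(\tilde T>e^{na}).$$
By (3), the ratio $\Pr(T_n>t_n)/Q_n$ at $t_n=c_he^{na}$ equals $K_n(a)\{1+o(1)\}$.

For $\theta>0$ and $v=D(\theta)$, define
$$j(v)=J_W(\theta),\qquad\phi(v)=\max\{j(v),v-R\}.$$
The function $j$ is real analytic on $(0,D(\infty))$, and $0\le j(v)\le v$. Call a class $\omega_0$ *increasing* if $\Pr(W=\omega_0\mid\xi=x)$ is nondecreasing in $x$ and not $F$-almost surely constant.

**Lemma 5.** *Consider the latent class model of any finite-valued $W$, with equal weights and $r=1$. If $h=h_C$, assume that $W$ has an increasing class. Then, for $0<a_1<a_2<D(\infty)-R$,*
$$\int_{a_1}^{a_2}K_n(a)\,da\longrightarrow\operatorname{Leb}\{v:a_1<\phi(v)<a_2\}.$$

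*Proof.* Let $T^+=d^{-1}\sum_iP_i^{-1}$. Let $T^-=d^{-1}\sum_i(1-P_i)^{-1}$ if $h=h_C$, and $T^-=0$ otherwise. Then
$$T^+-T^--O(1)\le\tilde T\le T^+,\qquad E(T^+\wedge y)\le E(P_1^{-1}\wedge dy)=1+\log(dy)\quad(y\ge1). \tag{9}$$

*Step 1: the size of $T^+$ under a tilt.* Fix $\theta>0$ and $v=D(\theta)$, and omit $\theta$ from the notation. Let $\Pr^*$ have density $Z_1$ with respect to $\Pr$. By exchangeability, $\Pr^*(\mathcal E)=E(M1_{\mathcal E})$ for every event $\mathcal E$ that is invariant under permutations of the coordinates. Say that a sequence converges *rapidly* if each fixed deviation from its limit has exponentially small $\Pr^*$-probability.

Under $\Pr^*$ the pairs $(W_j,\xi_{1j})$ are i.i.d., and the other coordinates keep their conditional laws given the classes. Chernoff's bound shows that $n^{-1}\log Z_1\to v$ and $n^{-1}\log N\to j(v)$ rapidly. For $\beta>0$,
$$\Pr{}^*(M<e^{-\beta n}N)\le e^{-\beta n}EN=e^{-\beta n},\qquad \Pr{}^*(M^{(1)}>e^{\beta n}N)\le e^{-\beta n}.$$
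The second bound is Markov's inequality given the classes. Since $M=Z_1/d+M^{(1)}$, we conclude that $n^{-1}\log M\to\phi(v)$ rapidly.

Lemma 2(a) gives $T^+\ge M$. In the other direction, (9) gives
$$\Pr{}^*\{M\le e^{n(\phi+\beta)},\,T^+>e^{n(\phi+2\beta)}\}\le e^{n(\phi+\beta)}\Pr\{T^+>e^{n(\phi+2\beta)}\}=O(ne^{-\beta n}).$$
Thus $n^{-1}\log T^+\to\phi(v)$ rapidly.

*Step 2: the negative part, when $h=h_C$.* The increasing class $\omega_0$ has strictly larger probability under $\Pr^*$ than under $\Pr$. Let $\Omega$ be the event that its empirical frequency exceeds the midpoint of these two probabilities. Then $\Pr^*(\Omega^c)$ is exponentially small, and $\Pr(\Omega)\le e^{-2cn}$ for some $c>0$.

With $y=e^{n(\phi+1)}$,
$$\begin{aligned}\Pr{}^*(\Omega,\ M\le y,\ T^->e^{-cn}M)&\le e^{cn}E\{(T^-\wedge y)1_\Omega\}\\&\le e^{cn}E\big[\{(1-P_1)^{-1}\wedge dy\}1_\Omega\big]\\&\le e^{cn}\{1+\log(dy)\}\Pr(\Omega).\end{aligned}$$
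The last line is Harris's inequality. Indeed, for fixed $U_1$, the variable $(1-P_1)^{-1}$ is nonincreasing in $(\xi_{11},\ldots,\xi_{1n})$, while $\Pr(\Omega\mid\xi_{11},\ldots,\xi_{1n})$ is nondecreasing. Hence $T^-\le e^{-cn}T^+$ outside an event of exponentially small $\Pr^*$-probability.

*Step 3: integration over the tilt.* Put
$$f=\frac{(\tilde T\wedge e^{na_2}-e^{na_1})_+}{T^+}\in[0,1],\qquad V=-\frac1n\log P_1,\qquad d\nu_n=\frac{d\Pr}{nP_1}.$$
The image of $\nu_n$ under $V$ is Lebesgue measure on $(0,\infty)$. A change of variables and exchangeability give
$$\int_{a_1}^{a_2}K_n(a)\,da=\frac1nE(T^+f)=\int f\,d\nu_n .$$

Fix $v=D(\theta)>0$ with $\phi(v)\notin\{a_1,a_2\}$. By (9) and Steps 1 and 2, $f$ converges uniformly to $1\{a_1<\phi(v)<a_2\}$ outside an event $\mathcal E_n$ with $\Pr^*(\mathcal E_n)\le e^{-c'n}$, for some $c'>0$.

Apply Lemma 2(b) with $\zeta=c'/4$. On $\{|V-v|\le\varepsilon\}$ it gives $1/P_1\le e^{2\zeta n}Z_1$, and so
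$$\nu_n(\mathcal E_n,\ |V-v|\le\varepsilon)\le e^{-c'n/2}.$$
By continuity of $\phi$, the point $v$ therefore has a neighborhood $O$ such that
$$\int_{\{V\in O\}}\big|f-1\{a_1<\phi(V)<a_2\}\big|\,d\nu_n\to0 .$$

Choose $\bar v\in(R+a_2,D(\infty))$. The region $V>\bar v$ contributes $o(1)$, because $f\le de^{n(a_2-V)}$. By analyticity and $j(v)\le v$, only finitely many $v\le\bar v$ have $\phi(v)\in\{a_1,a_2\}$. Small neighborhoods of these points and of zero contribute at most their total length. The rest of $[0,\bar v]$ is compact, so finitely many of the neighborhoods $O$ cover it. This proves the lemma. ∎

Suppose that $j(v_*)\ne A$, and that $j'\neq0$ at every root of $j=A$ in $(0,v_*)$. Apply Lemma 5 to intervals that shrink slowly to $A$. The averages of $K_n$ over these intervals converge to
$$\lambda_W=\sum_{v<v_*:\,j(v)=A}\frac1{|j'(v)|}+1\{j(v_*)<A\}. \tag{10}$$
Hence there are sequences $a_n,a_n'\to A$ with
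$$\liminf_nK_n(a_n)\ge\lambda_W\ge\limsup_nK_n(a_n'). \tag{11}$$
It remains to find an admissible $W$ with $\lambda_W\ne1$.

We may choose among several latent variables at random, independently of $\xi$, and record the choice as part of $W$. Both $\rho_W$ and $J_W$ are then averaged.

Start from $W$ with $j(v_*)>A$. If $h=h_C$, use $W$ with probability $1-\beta$, the variable $1\{\xi>0\}$ with probability $\beta\rho$, and a constant otherwise. For small $\beta$ this preserves $\rho_W\le\rho$ and $j(v_*)>A$. It creates an increasing class because $\rho>0$.

Let $\bar u=\max_{v\le v_*}j(v)$ and $u\in(A,\bar u)$. Use $W$ with probability $A/u$ and a constant otherwise. This multiplies $j$ by $A/u$ and preserves any increasing class. For all but finitely many $u$, formula (10) applies to the new variable and equals
$$\sum_{v<v_*:\,j(v)=u}\frac{u}{A|j'(v)|}+1\{j(v_*)<u\}.$$

If $j'$ vanishes at a point where $\bar u$ is attained, this expression diverges as $u\uparrow\bar u$. Otherwise $\bar u$ is attained only at $v_*$, and $j'(v_*)>0$. For $u$ near $\bar u$ there is then one root $v$, and the expression equals $j(v)/\{Aj'(v)\}$. If this were always one, analyticity would give $j(v)=Ce^{v/A}$ with $C>0$, contrary to $j(v)\le v$ near zero.

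In both cases some $u$ gives a value different from one, and (11) proves (b). ∎

### S6 Proofs for Section 4

**Proof of Corollary 1.** Let $X$ be the unstandardized Bernoulli variable. Under the tilt $\theta_*$ its mean is $x$. For $m=E(X\mid W)$, the constraints are $Em=p$ and $Em^2\le pp_1$. The objective is $Ef(m)$, where
$$f(m)=\psi\Big\{m\frac xp+(1-m)\frac{1-x}{1-p}\Big\}.$$
On $[0,1]$ we have $f''>0$ and $f'''<0$.

We use a quadratic majorant, as in Bennett (1962). Let $q$ be the quadratic that agrees with $f$ at $0$, and with $f$ and $f'$ at $p_1$. Its leading coefficient is positive. The interpolation remainder is
$$f(m)-q(m)=\tfrac16f'''(z)\,m(m-p_1)^2\le0$$
for some $z\in[0,1]$, with equality only at $m=0$ and $m=p_1$.

Let $m^*$ equal $p_1$ with probability $p/p_1$, and zero otherwise. It has mean $p$ and second moment $pp_1$, so
$$Ef(m)\le Eq(m)\le Eq(m^*)=Ef(m^*).$$
Thus the zero-inflated model is optimal. Its zero class has probability $b(1-p)$ before the tilt and $b(1-x)$ after it. This gives the formula for the capacity, and the proof of Theorem 2(a) applies to this $W$.

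The nonzero class is increasing. Parametrizing $v=\operatorname{kl}(y\|p)$ with $y\in(p,1)$, we have
$$j'(v)=b\,\frac{\log\frac{1-p}{1-y}+\log\frac{1-b+by}{1-b+bp}}{\log\frac{1-p}{1-y}+\log\frac yp}\in(0,b).$$
If $j(v_*)>A$, the sum in (10) has exactly one term, and $\lambda_W>1/b=1+p(1-\rho)/\rho$. Now apply (11). ∎

**Proof of Example 1.** The one-inflated model has $J_W(\theta_*)=\operatorname{kl}(bx\|b/2)$, which increases with the tilt. It is strictly smaller than $\mathcal J_\rho(\theta_*)$ by the equality case above, because $m=1$ with positive probability.

In any fixed latent class model, $\max_k\pi_k\le\delta$ implies
$$E\{Y_\theta-\ell_W(\theta)\}^2\le\delta\,EL_\theta(\xi)^2.$$
For that model, Lemma 3(a) therefore holds with $J_W$ in place of $\mathcal J_\rho$. Sections S3 and S4 use $\mathcal J_\rho$ only through Lemma 3(a), the bounds $0\le\mathcal J_\rho\le D$, and monotonicity in $\theta$. Hence the conclusion of Theorem 1 holds for the one-inflated model whenever $J_W(\theta_*)<A$. ∎

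**Proof of Corollary 2.** Take a finite-valued $W$ with $\rho_W=0$, and replace it by the maximizing decomposition of S1. For a constant $y$, let
$$\nu=\sum_{\omega:\,\ell_\omega(\theta)\le y}q_\omega\mu_\omega .$$
Each class has mean zero. It is therefore either a point mass at zero, or its support spans an interval with zero in its interior.

By (N), the measure $\nu\le F$ coincides with $F$ on the interior of the interval spanned by its support. Since $F$ is symmetric, one of $\nu$ and its mirror image dominates the other on $(0,\infty)$. As $\nu$ has mean zero, the two are equal.

This holds for every $y$, so $\xi$ is conditionally symmetric given $\ell_W(\theta)$. Hence $\ell_W(\theta)$ is a conditional expectation of $e^{-\Lambda(\theta)}\cosh(\theta\xi)$, and Jensen's inequality gives
$$J_W(\theta)\le E\psi\{e^{-\Lambda(\theta)}\cosh(\theta\xi)\}=J_{|\xi|}(\theta).$$
Since $\rho_{|\xi|}=0$, Lemma 1(a) shows that $|\xi|$ is optimal. The formula follows from $e^{u}/\cosh u=2/(1+e^{-2u})$.

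For the last assertion, take a finite-valued function $W$ of $|\xi|$ with $J_W(\theta_*)>A$. Given the classes, the $P_i$ are independent and symmetric about $1/2$. By (8) and symmetry, the event $\min_i\tilde P_i\le e^{-n(v_*-\varepsilon)}$ has negligible probability.

The variables $h_C(P_i)1\{\tilde P_i>e^{-n(v_*-\varepsilon)}\}$ are centered and uncorrelated, with variance $O(e^{n(v_*-\varepsilon)})$. By Chebyshev's inequality, their weighted sum exceeds $t_n$ with probability
$$O\big\{e^{n(v_*-\varepsilon)}/(dt_n^2)\big\}=Q_ne^{-n\varepsilon+o(n)},$$
which is negligible. ∎
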